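# ROOT-n ESTIMATION OF THE MODE IN EVERY DIMENSION FOR ARMA PROCESSES WITH THREE NONSINGULAR IMPULSE RESPONSES

Claude

*Autonomous unpublished manuscript*

We construct an estimator of the mode of the stationary density of a causal $d$-dimensional ARMA process whose coefficients and innovation law are unknown. It thresholds the empirical characteristic function of recursive prediction errors, and needs only upper bounds for the orders. We assume that the moving average determinant has no zero in the open unit disc (zeros on the circle are allowed), that the innovations have an exponential moment and Fourier smoothness $s$, that $k\ge 3$ impulse response matrices are nonsingular, with $ks>2$, and that the mode is unique and nondegenerate. The estimator then attains the minimax rate $n^{-1/2}$ for every $d$. It is strongly consistent, and asymptotically normal at an interior mode. Finally, three cannot be lowered to two: for first order moving averages with bounded innovation density, the minimax rate is, up to logarithms, the larger of $n^{-1/2}$ and the square of the rate for independent data.

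*Mathematics Subject Classification.* 62G05; 62G07; 62G20; 62M10; 60F05.

*Key words and phrases.* Mode; Recursive residuals; Vector ARMA process; Strong mixing; Minimax rate; Curse of dimensionality.

## 1. Introduction

The mode of a multivariate density is a natural summary of location and the basis of modal clustering, but it is hard to estimate. Since Parzen [17], the usual method has been to maximize a kernel density estimator. For independent data with a $\beta$-Hölder density, $\beta\ge2$, the minimax rate at a nondegenerate mode is $n^{-(\beta-1)/(2\beta+d)}$ (see [21], and [2] for later work). Ben Khadher and Slaoui [3] maximize the recursive kernel estimator of [15] under strong mixing. The best rate they state is $n^{-1/(d+4)}$, up to logarithms.

Mixing theory treats dependence as a loss to be controlled. Yet the simulations of [3] use moving sums of independent variables, and their authors report that the error falls when the sums get longer. This suggests asking how much can be gained from dependence. We study this question for vector ARMA processes, the standard examples of strongly mixing sequences [14]. Under the assumptions of Section 2, the dimension disappears both from the exponent of the rate and from the smoothness needed to reach it.

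Let $(\varepsilon_t)_{t\in\mathbb Z}$ be independent centred vectors in $\mathbb R^d$ with common density $g$, covariance $\Sigma$ and characteristic function $\chi$. Given $d\times d$ matrix polynomials $P(z)=I-\sum_{i=1}^pP_iz^i$ and $Q(z)=I+\sum_{j=1}^qQ_jz^j$, we observe $X_1,\dots,X_n$, where

$$X_t=\mu+\sum_{j\ge0}A_j\varepsilon_{t-j},\qquad \sum_{j\ge0}A_jz^j=P(z)^{-1}Q(z).$$

The $A_j$ are the impulse responses, and $A_0=I$. Only $p$ and $q$ are known, and they may exceed the true orders. The density $f$ of $X_t$ has characteristic function

$$\psi(\xi)=e^{\mathrm i\langle\xi,\mu\rangle}\prod_{j\ge0}\chi(A_j^\top\xi).\tag{1}$$

We fix a compact set $\Omega$ with nonempty interior and estimate $\theta=\arg\max_\Omega f$. The ingredients of (1) are estimated in three steps.

(i) *Prediction.* Let $a=(a_0,P_1,\dots,P_p,Q_1,\dots,Q_q)$ be a candidate parameter, where $a_0$ stands for $P(1)\mu$. For $t>p$ put $W_t(a)=X_t-a_0-\sum_iP_iX_{t-i}$. Let $\widehat W_t(a)$ be the best linear predictor of $W_t(a)$ from $W_{p+1}(a),\dots,W_{t-1}(a)$, computed as if $W(a)$ were a centred moving average with the candidate coefficients $Q_j$ and noise covariance $I$. Put

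$$Y_t(a)=a_0+\sum_iP_iX_{t-i}+\widehat W_t(a),$$

and $Y_t(a)=0$ for $t\le p$. Write $[x]_t$ for the projection of $x$ on the centred ball of radius $b_t=\log^2(t+2)$. Let $\lambda_t=1/(8b_t^2)$ and let $\pi$ be the standard Gaussian law on the space of candidates. Starting from $\Lambda_0=0$, define

$$\widehat X_t=\frac{\int[Y_t(a)]_t\,e^{-\lambda_t\Lambda_{t-1}(a)}\pi(da)}{\int e^{-\lambda_t\Lambda_{t-1}(a)}\pi(da)},\qquad \Lambda_t(a)=\Lambda_{t-1}(a)+\big|[X_t]_t-[Y_t(a)]_t\big|^2 .$$

The recursive residuals are $e_t=X_t-\widehat X_t$.

(ii) *Innovation law.* Run the recursion $\varphi_n(u)=(1-n^{-1})\varphi_{n-1}(u)+n^{-1}e^{\mathrm i\langle u,e_n\rangle}$. With bars denoting averages over $1\le t\le n$, set

$$\widehat\chi(u)=e^{-\mathrm i\langle u,\bar e\rangle}\varphi_n(u)\,\mathbf 1\big\{|\varphi_n(u)|\ge n^{-1/2}|u|^{1/3}\big\}.$$

(iii) *Impulse responses.* Let $\ell=\lceil\log^2n\rceil$ and

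$$\Gamma_j=\frac1n\sum_{t=1}^{n-j}(X_{t+j}-\bar X)e_t^\top,\qquad R_j=\frac1n\sum_{t=1}^{n-j}e_te_{t+j}^\top .$$

Put $\widehat A_0=I$ and solve the triangular system $\Gamma_j=\sum_{i=j}^\ell\widehat A_iR_{i-j}$, $1\le j\le\ell$. If $R_0$ is singular, put $\widehat A_j=0$ for $j\ge1$.

Our estimators are

$$\widehat\psi(\xi)=e^{\mathrm i\langle\xi,\bar X\rangle}\prod_{j=0}^{\ell}\widehat\chi(\widehat A_j^\top\xi),\qquad f_n(x)=\frac1{(2\pi)^d}\int e^{-\mathrm i\langle\xi,x\rangle}\widehat\psi(\xi)\,d\xi,\qquad \theta_n\in\arg\max_\Omega f_n,\tag{2}$$

with any measurable choice of maximizer. The function $f_n$ is real and smooth, since $\widehat\psi$ is Hermitian and vanishes for $|\xi|>n^{3/2}$.

Frees [9] discovered that the density of a sum of independent variables can be estimated at rate $n^{-1/2}$. Giné and Mason [10] developed the theory of his local U-statistics, and [7] studies a Fourier version. For time series, convolution estimators are due to Saavedra and Cao [18] and to Schick and Wefelmeyer [19, 20]. The closest result is [20], which gives the uniform rate $n^{-1/2}$ for the density of a univariate invertible linear process. It allows more general filters and heavier tails than we do.

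Two obstacles separate these works from our result. First, local U-statistics themselves lose the rate $n^{-1/2}$ when $d$ is large (Proposition 2.1). Second, invertibility excludes the moving sums of [3], whose zeros all lie on the unit circle.

Thresholding removes the first obstacle. It keeps each estimated factor of (1) below twice the true one at high frequencies. The error in one factor is then multiplied by at least two square integrable factors, whose product is integrable in any dimension. Recursion removes the second. The error $e_t-\varepsilon_t$ is determined by the past, so it does not amplify the noise in $\varphi_n(u)$, however large $u$ is.

Several tools are borrowed. Empirical characteristic functions are thresholded in [1], and weighted uniform bounds for them appear in [16]. Step (i) is the exponentially weighted forecaster [6], and step (iii) is in the spirit of [11]. Martingale decompositions of residual empirical processes are classical [13]. The lower bound for two factors uses the random signs of [12, 4].

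Section 2 states the assumptions and results, Section 3 gives examples, and Section 4 concludes. All proofs are in Section 5.

## 2. Assumptions and main results

We write $|\cdot|$ for Euclidean and operator norms, and $\langle u\rangle=1+|u|$. Fix $s>0$, $L\ge2$ and an integer $k\ge2$.

**Definition 2.1.** For a function $H$ on $\mathbb R^d$, let $N_s(H)=\|\langle\cdot\rangle^sH\|_{L^2}+\|\langle\cdot\rangle^sH\|_{L^\infty}$.

We work under the following conditions.

**(A1)** $\mathbb E\exp(|\varepsilon_0|/L)\le L$, $\Sigma\succeq I/L$, and $G=|\chi|+|\nabla\chi|$ satisfies $N_s(G)\le L$.

**(A2)** $|\mu|,|P_i|,|Q_j|\le L$. Moreover $\det P(z)\ne0$ for $|z|\le1+1/L$, and $\det Q(z)\ne0$ for $|z|<1$.

**(A3)** There is a set $J$ of $k$ indices such that $|A_j^{-1}|\le L$ for $j\in J$, and $\beta:=ks>2$.

**(A4)** There is $\theta\in\Omega$ such that $f(\theta)-f(x)\ge|x-\theta|^2/L$ for all $x\in\Omega$.

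Let $\mathcal C_k$ be the class of processes satisfying (A1)–(A4).

**Remark 2.1.** The Fourier condition in (A1) holds for some $L$ if $g$ has compact support and lies in the Sobolev space $H^s$. For integer $s$, it also holds if $g$ and $yg(y)$ have weak derivatives up to order $s$ in $L^1\cap L^2$. Condition (A2) allows zeros of $\det Q$ of any multiplicity on the unit circle. Since $A_0=I$, taking $k=3$ in (A3) asks for two further nonsingular responses, at unknown lags. By Lemma 5.1 below, $\int\langle\xi\rangle^\beta|\psi|<\infty$. Thus $f$ has Hölder smoothness $\beta$, and $\beta>2$ is close to the usual requirement of two derivatives. The estimator (2) does not depend on $s,k,J$ or $L$.

To describe the limit law, let $\psi_j$ be the expression (1) with its $j$th factor omitted, and set

$$D_{j,t}=\sum_{i=0}^{j-1}A_i\varepsilon_t\varepsilon_{t-j+i}^\top\Sigma^{-1},$$

$$\zeta_t(\xi)=\sum_{j\ge0}\psi_j(\xi)\Big[e^{\mathrm i\langle\xi,A_j\varepsilon_t\rangle}-\chi(A_j^\top\xi)+\xi^\top D_{j,t}\nabla\chi(A_j^\top\xi)\Big],$$

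$$V=\operatorname{Cov}\Big((2\pi)^{-d}\int \mathrm i\xi\,e^{-\mathrm i\langle\xi,\theta\rangle}\zeta_0(\xi)\,d\xi\Big).$$

Positive constants $c,C$ may depend on $d,p,q,k,s,L,\Omega$ and on the order $r$ of a moment, but not on $n$ or on the process.

**Theorem 2.1.** *Let (A1)–(A3) hold with $k\ge3$, and let $d\ge1$ be arbitrary.*

*(a) For every $r\ge1$,*

$$\mathbb E\Big[\sup_{\mathbb R^d}\big(|f_n-f|+|\nabla f_n-\nabla f|\big)\Big]^r\le Cn^{-r/2}.$$

*(b) If (A4) also holds, then $\mathbb E|\theta_n-\theta|^r\le Cn^{-r/2}$ for every $r\ge1$, and $n^{\gamma}|\theta_n-\theta|\to0$ almost surely for every $\gamma<1/2$.*

*(c) If $p\ge1$ or $q\ge k-1$, and $L$ is large enough, then every estimator $\widetilde\theta_n$ satisfies $\sup_{\mathcal C_k}\mathbb E|\widetilde\theta_n-\theta|\ge cn^{-1/2}$.*

For the orders excluded in (c), the class $\mathcal C_k$ is empty.

**Theorem 2.2.** *Let (A1)–(A4) hold with $k\ge3$, and let $\theta$ be interior to $\Omega$. Then, in distribution,*

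$$\sqrt n(\theta_n-\theta)\longrightarrow\mathcal N\big(0,\ \nabla^2f(\theta)^{-1}V\,\nabla^2f(\theta)^{-1}\big),$$

*where the limit is allowed to be degenerate.*

The next theorem shows that two nonsingular responses are not enough.

**Theorem 2.3.** *Let $p=0$, $q=1$, $k=2$ and $\beta=2s>2$. Let $\mathcal C_2'$ consist of the processes in $\mathcal C_2$ with $g\le L$, and put*

$$\rho_n=\max\big(n^{-1/2},\,n^{-2(\beta-1)/(2\beta+d)}\big).$$

*If $L$ is large enough, then for all large $n$,*

$$c\rho_n\le\inf_{\widetilde\theta_n}\sup_{\mathcal C_2'}\mathbb E|\widetilde\theta_n-\theta|\le C\rho_n(\log n)^C .$$

*The lower bound holds even if $Q_1=I$ is known. In particular, the rate $n^{-1/2}$ is unattainable when $d>2\beta-4$.*

Finally, the local U-statistic of [9, 10] cannot replace $f_n$ in Theorem 2.1(a), even if it is given the innovations. Write $K_h=h^{-d}K(\cdot/h)$.

**Proposition 2.1.** *Let $X_t=\varepsilon_t+\dots+\varepsilon_{t-k+1}$ and $\beta=ks$. Let $K\in L^1\cap L^2$ with $\int K=1$, let $h=h_n\to0$ be deterministic, and put*

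$$U_n=\binom nk^{-1}\sum_{1\le t_1<\dots<t_k\le n}K_h(-\varepsilon_{t_1}-\dots-\varepsilon_{t_k}).$$

*If $L$ is large enough, then for all large $n$ the supremum of $(\mathbb E|U_n-f(0)|^2)^{1/2}$ over the laws satisfying (A1) is at least $c_Kn^{-k\beta/(2\beta+d)}$, with $c_K>0$. This is slower than $n^{-1/2}$ when $d>2(k-1)\beta$.*

## 3. Examples

We check the assumptions in two settings. No numerical experiment is reported.

**3.1. Generic coefficients.** Suppose $p\ge1$. Each $\det A_j$ is a polynomial in the coefficients, and it is nonzero when $P_1=I/2$ and the other coefficients vanish. Hence all the $A_j$ are nonsingular for Lebesgue almost every choice of coefficients. For every $s>0$, condition (A3) then holds with some $k\ge3$ and some $L$.

If $p=0$ and $q\ge2$, we may take $k=q+1$ for almost every choice of coefficients, and $s>2/(q+1)$ suffices. Innovations uniform on a cube satisfy (A1) for every $s<1/2$, so even these discontinuous densities are covered when $p\ge1$ or $q\ge4$.

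**3.2. Moving sums.** The design of [3] has $d=1$ and adds $m+1$ consecutive values of $\sqrt{|Y_t|}$, where $2\le m\le5$ and the independent $Y_t$ follow a normal mixture. Here $Q(z)=1+z+\dots+z^m$, which satisfies (A2) but is not invertible. If $f_Y$ is the mixture density, then $\sqrt{|Y_t|}$ has density $2y\{f_Y(y^2)+f_Y(-y^2)\}\mathbf 1\{y>0\}$. After centring, (A1) holds with $s=1$, so $\beta=k=m+1\ge3$. Theorem 2.1(a) therefore applies to all these designs, and part (b) applies whenever the mode is unique and nondegenerate.

The following table compares the minimax rates at the same smoothness $\beta>2$ of $f$.

| Data | Rate for the mode | $\beta=3,\ d=10$ |
|---|---|---|
| Independent, $\beta$-Hölder density [21] | $n^{-(\beta-1)/(2\beta+d)}$ | $n^{-1/8}$ |
| Class $\mathcal C_2'$, up to logarithms | $\rho_n$ | $n^{-1/4}$ |
| Class $\mathcal C_k$, $k\ge3$ | $n^{-1/2}$ | $n^{-1/2}$ |

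## 4. Conclusion

Under (A1)–(A4), three nonsingular impulse responses make the mode of an ARMA process estimable at the parametric rate in every dimension, while two do not. The gain comes from the linear structure of the process and is not claimed for general strongly mixing sequences. The constants still depend on $d$. We make no claim about computing time: step (i) integrates over the parameter space, and (2) requires a Fourier inversion and a maximization. Zeros of $\det Q$ inside the unit disc, the optimal limiting covariance, and the logarithmic gap in Theorem 2.3 are not settled here.

## 5. Proofs

It suffices to consider large $n$. We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$. The notation $U=O_*(v_n)$ means that $\|U\|_r\le Cv_n$ for every $r\ge2$. The notation $U=\widetilde O(v_n)$ allows an additional power of $\log n$. Both are compatible with products, and the second is preserved by sums of $O(\ell)$ terms.

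Put

$$\mathcal F_t=\sigma(\varepsilon_u:u\le t),\qquad \eta_t=e_t-\varepsilon_t,\qquad S_n=\sum_{t=1}^n|\eta_t|^2 .$$

The vector $\eta_t=(X_t-\varepsilon_t)-\widehat X_t$ is $\mathcal F_{t-1}$-measurable.

We use Burkholder's inequality $\|\sum d_t\|_r\le C\|(\sum|d_t|^2)^{1/2}\|_r$ for martingale differences. Since $\max_{t\le n}|\varepsilon_t|=O_*(\log n)$, it gives, for $\mathcal F_{t-1}$-measurable vectors $v_t$,

$$\Big\|\sum_{t\le n}\varepsilon_tv_t^\top\Big\|_r\le C\log n\,\Big\|\sum_{t\le n}|v_t|^2\Big\|_r^{1/2}.\tag{3}$$

Writing $P^{-1}=\operatorname{adj}P/\det P$ and factorizing the determinant, we get from (A2) that $|A_j|\le C\rho^j$ for a constant $\rho<1$. Hence $X_t$ has exponential tails, uniformly over the class, and $\bar X-\mu=O_*(n^{-1/2})$. Also, the indices in $J$ are bounded by a constant.

We begin with the inequality that removes the dimension from the rates.

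**Lemma 5.1.** *Let $2\le m\le k$, $H\ge0$ and $|B_1^{-1}|,\dots,|B_m^{-1}|\le2L$. Then*

$$\int\langle\xi\rangle^{ms}\prod_{j=1}^mH(B_j^\top\xi)\,d\xi\le CN_s(H)^m .$$

*Proof.* We have $\langle\xi\rangle\le2L\langle B_j^\top\xi\rangle$ and $|\det B_j|^{-1}\le(2L)^d$. Bound $m-2$ of the weighted factors by their supremum, and apply the Cauchy–Schwarz inequality to the other two. ∎

The proof of Theorem 2.1 needs one lemma for each step of the construction.

**Lemma 5.2.** *Under (A1) and (A2), $S_n=O_*(\log^5n)$.*

*Proof.* Let $a^*$ be the true parameter. We first study the predictor $Y_t(a^*)$. The vector $(W_t(a^*))_{p<t\le n}$ equals

$$T(\varepsilon_t)_{p<t\le n}+T_0(\varepsilon_t)_{p-q<t\le p}.$$

Here $T$ is block lower triangular and Toeplitz with identity diagonal blocks, while $T_0$ has $dq$ columns and $|T_0|\le C$. The blocks of $T^{-1}$ are Taylor coefficients of $\operatorname{adj}Q/\det Q$. By (A2), $\det Q(z)$ is a product of at most $dq$ factors $1-wz$ with $|w|\le1$. The coefficients therefore grow at most polynomially, and $|T^{-1}|\le n^C$. Consequently $\Xi=TT^\top+T_0T_0^\top$ satisfies

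$$|\Xi^{-1}|\le n^C,\qquad\det\Xi=\det\big(I_{dq}+(T^{-1}T_0)^\top T^{-1}T_0\big)\le n^C.\tag{4}$$

Write $X_t-Y_t(a^*)=\varepsilon_t+\eta_t^*$. For $t>p$ we have $\eta^*_t=\sum_{u<t}c_{tu}\varepsilon_u$ with deterministic matrices $c_{tu}$. Let $V_t=\sum_uc_{tu}c_{tu}^\top$. If the noise covariance were $I$, then $\Xi$ would be the covariance of $W(a^*)$ and $I+V_t$ would be its successive prediction error covariances. Hence $|V_t|\le C$ and $\prod_t\det(I+V_t)=\det\Xi$. It follows that $\sum_t\operatorname{tr}V_t\le C\log n$. Under the actual law, Burkholder's inequality gives $\|\eta_t^*\|_{2r}^2\le C\operatorname{tr}V_t$. The first $p$ terms have bounded moments, so

$$S_n^*:=\sum_{t\le n}|\eta_t^*|^2=O_*(\log n).$$

We now compare $\widehat X_t$ with $Y_t(a^*)$. Put $\Phi_t(\lambda)=-\lambda^{-1}\log\int e^{-\lambda\Lambda_t}d\pi$, which is nonincreasing in $\lambda$. The function $y\mapsto\exp(-\lambda_t|[X_t]_t-y|^2)$ is concave on $\{|y|\le b_t\}$. By Jensen's inequality,

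$$|[X_t]_t-\widehat X_t|^2\le\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)\le\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_{t-1}).$$

The sum over $t\le n$ is thus at most $\Phi_n(\lambda_n)$.

The covariance matrices that define $\widehat W_t(a)$ are banded, with entries polynomial in $a$. At $a^*$, those that are inverted are principal submatrices of $\Xi$. By (4), there is a constant $C_1$ such that $|a-a^*|\le n^{-C_1}$ implies

$$\max_{t\le n}|Y_t(a)-Y_t(a^*)|\le n^{-1}\big(1+\max_{t\le n}|X_t|\big).$$

This ball of parameters has $\pi$-measure at least $n^{-C}$. Therefore

$$\Phi_n(\lambda_n)\le\Lambda_n(a^*)+4b_n\big(1+\max_{t\le n}|X_t|\big)+Cb_n^2\log n .$$

Projections are contractions, so $\Lambda_n(a^*)\le\sum|\varepsilon_t+\eta_t^*|^2$. Also

$$|\varepsilon_t+\eta_t|^2\le|[X_t]_t-\widehat X_t|^2+4|X_t|^2\mathbf 1\{|X_t|>b_t\},$$

and the last terms sum to $O_*(1)$. Expanding the squares, we obtain

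$$S_n\le S_n^*+2\sum_t\langle\varepsilon_t,\eta_t^*\rangle-2\sum_t\langle\varepsilon_t,\eta_t\rangle+O_*(\log^5n).$$

By (3), $\|S_n\|_r\le C\log^5n+C\log n\,\|S_n\|_r^{1/2}$. Since $\|S_n\|_r$ is finite, the lemma follows. ∎

**Lemma 5.3.** *Under (A1) and (A2), there is a nonnegative random variable $Z=O_*(1)$ such that, for all $u$,*

$$|\widehat\chi(u)-\chi(u)|\le\frac{|u|^{1/3}+Z|u|^{1/6}}{\sqrt n}+|\chi(u)|\Big(|u||\bar\varepsilon|+\min\Big(2,\frac{|u|^2S_n}n\Big)\Big),\tag{5}$$

$$\max(|\widehat\chi(u)|,|\chi(u)|)\le H(u):=\min\big(1,\ 2|\chi(u)|+\mathbf 1\{|u|\le(2Z)^6\}\big).\tag{6}$$

*Moreover, $N_s(H)=O_*(1)$.*

*Proof.* We have the exact decomposition

$$\varphi_n(u)=M(u)+\chi(u)\,\frac1n\sum_te^{\mathrm i\langle u,\eta_t\rangle},\qquad M(u)=\frac1n\sum_t\big(e^{\mathrm i\langle u,\varepsilon_t\rangle}-\chi(u)\big)e^{\mathrm i\langle u,\eta_t\rangle}.\tag{7}$$

The summands of $M(u)$ and $\nabla M(u)$ are martingale differences. They are bounded by $2$ and by $C+|\varepsilon_t|+2|\eta_t|$ respectively, whatever $u$. Lemma 5.2 and Burkholder's inequality give

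$$\sup_u\big(\|M(u)\|_r+\|\nabla M(u)\|_r\big)\le Cn^{-1/2}.$$

Take $r>6d$. For $z\in\mathbb Z^d$, let $Z_z$ be the Hölder norm of order $1/6$ of $\sqrt nM$ on $z+[-1,1]^d$. By Morrey's inequality, this norm is at most a constant times the $W^{1,r}$ norm on that cube. Hence $\mathbb EZ_z^r\le C$. Since $M(0)=0$,

$$Z:=\sup_{u\ne0}\sqrt n\,|u|^{-1/6}|M(u)|\le C\sup_z\langle z\rangle^{-1/6}Z_z .$$

Thus $\mathbb EZ^r\le C\sum_z\langle z\rangle^{-r/6}\le C$.

Next, $\bar e=\bar\varepsilon+\bar\eta$, and Taylor's formula gives

$$\Big|\frac1n\sum_te^{\mathrm i\langle u,\eta_t-\bar\eta\rangle}-1\Big|\le\min\big(2,|u|^2S_n/n\big).\tag{8}$$

Thresholding changes the estimate by at most $n^{-1/2}|u|^{1/3}$. Together with (7) and (8), this proves (5).

Suppose that $|u|>(2Z)^6$ and $\widehat\chi(u)\ne0$. Then $|M(u)|\le\frac12n^{-1/2}|u|^{1/3}\le\frac12|\varphi_n(u)|$, and (7) gives $|\varphi_n(u)|\le2|\chi(u)|$. This proves (6). Finally, $N_s(H)\le C(1+Z)^{6s+3d}$. ∎

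**Lemma 5.4.** *Under (A1) and (A2), there are events $E_n\in\mathcal F_n$, with $\mathbb P(E_n^c)\le Cn^{-r}$ for every $r$, on which $D_j=\widehat A_j-A_j$ satisfies $\max_{j\le\ell}|D_j|\le2Ln^{-1/4}$. Uniformly in $j\le\ell$,*

$$\mathbf 1_{E_n}\Big(D_j-\frac1n\sum_{t=1}^nD_{j,t}\Big)=\widetilde O(n^{-1}),\qquad \mathbf 1_{E_n}D_j=O_*(n^{-1/2}).$$

*Proof.* For $l\ge1$ put $\gamma_l=n^{-1}\sum_{t=1}^n\varepsilon_t\varepsilon_{t-l}^\top=O_*(n^{-1/2})$. By Lemma 5.2 and the Cauchy–Schwarz inequality, $R_0-\Sigma$, the $R_l$ with $1\le l\le\ell$, and the averages $n^{-1}\sum_{t\le n-j}e_t$ are all $\widetilde O(n^{-1/2})$. Replacing $\bar X$ by $\mu$ and dropping the responses beyond lag $\ell$, we get

$$\Gamma_j=\sum_{i=0}^\ell A_i\,\frac1n\sum_{t=1}^{n-j}\varepsilon_{t+j-i}e_t^\top+\widetilde O(n^{-1}).$$

Adding or removing $O(\ell)$ terms in one of these averages costs $\widetilde O(n^{-1})$.

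If $i<j$, write $e_t=\varepsilon_t+\eta_t$. By (3), the average equals $\gamma_{j-i}+\widetilde O(n^{-1})$. If $l=i-j\ge0$, write, for $t>l$,

$$\varepsilon_{t-l}e_t^\top=e_{t-l}e_t^\top-\eta_{t-l}\varepsilon_t^\top-\eta_{t-l}\eta_t^\top .$$

By (3) and Lemma 5.2, the average equals $R_l+\widetilde O(n^{-1})$. Comparing with the definition of the $\widehat A_i$, we find

$$B_j:=\sum_{i=j}^\ell D_iR_{i-j}=\sum_{i<j}A_i\gamma_{j-i}+\widetilde O(n^{-1})\tag{9}$$

when $R_0$ is invertible. In all cases we take $B_j=\Gamma_j-\sum_{i=j}^\ell A_iR_{i-j}$ as the definition, so that the last equality always holds. Let

$$E_n=\Big\{|R_0-\Sigma|+\sum_{l=1}^\ell|R_l|+\max_{1\le j\le\ell}|B_j|\le n^{-1/4}\Big\}.$$

Markov's inequality bounds $\mathbb P(E_n^c)$. On $E_n$, the matrix $R_0$ is invertible and

$$D_j\Sigma=B_j-D_j(R_0-\Sigma)-\sum_{i>j}D_iR_{i-j}.$$

Taking maxima gives $\max|D_j|\le2L\max|B_j|=\widetilde O(n^{-1/2})$. Inserting this bound on the right gives $D_j=B_j\Sigma^{-1}+\widetilde O(n^{-1})$ on $E_n$. The claims now follow from (9). ∎

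**Proof of Theorem 2.1.** (a) Since $k\ge3$ and $ks>2$, we can choose $\kappa\in(0,1/6]$ such that

$$4/3+\kappa\le(k-1)s,\qquad2+2\kappa\le ks .\tag{10}$$

By Fourier inversion, it is enough to prove

$$\Delta_n:=\int\langle\xi\rangle^{1+\kappa}|\widehat\psi(\xi)-\psi(\xi)|\,d\xi=O_*(n^{-1/2}).\tag{11}$$

We always have $\Delta_n\le n^C$, so the event $E_n^c$ is negligible and we work on $E_n$. There $\sum_{j\le\ell}|\widehat A_j|^\kappa\le C$. Also, for $j\in J$, every matrix on the segment from $A_j$ to $\widehat A_j$ has an inverse of norm at most $2L$. We pass through

$$\psi^\circ(\xi)=e^{\mathrm i\langle\xi,\bar X\rangle}\prod_{j\le\ell}\chi(\widehat A_j^\top\xi).$$

Replace the factors of $\widehat\psi$ one at a time. By (6),

$$|\widehat\psi-\psi^\circ|(\xi)\le\sum_{j\le\ell}|\widehat\chi-\chi|(\widehat A_j^\top\xi)\prod_{l\in J\setminus\{j\}}H(\widehat A_l^\top\xi).$$

Insert (5), and use $|\chi|\le H\le1$ and $\min(2,x)\le2x^{(1+\kappa)/2}$. This yields

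$$\begin{aligned}|\widehat\psi-\psi^\circ|(\xi)\le{}&\frac{C(1+Z)}{\sqrt n}\langle\xi\rangle^{1/3}\sum_{j\in J}\prod_{l\in J\setminus\{j\}}H(\widehat A_l^\top\xi)\\&+C\Big(|\bar\varepsilon|+(S_n/n)^{(1+\kappa)/2}\Big)\langle\xi\rangle^{1+\kappa}\prod_{l\in J}H(\widehat A_l^\top\xi).\end{aligned}\tag{12}$$

Multiply by $\langle\xi\rangle^{1+\kappa}$ and integrate. By (10), Lemma 5.1 applies to the first line with $m=k-1\ge2$, and to the second with $m=k$. By Lemmas 5.2 and 5.3, the result is $O_*(n^{-1/2})$.

To compare $\psi^\circ$ with $\psi$, put $D_j=-A_j$ for $j>\ell$. Differentiate (1) along the path $(\mu+v(\bar X-\mu),\,A_j+vD_j)$, $0\le v\le1$. When the differentiated factor has index in $J$, use $|\nabla\chi|\le G$. Otherwise use $|\nabla\chi(u)|\le C\min(1,|u|)\le C|u|^\kappa$, which holds because $\varepsilon_0$ is centred. We obtain

$$|\psi^\circ-\psi|(\xi)\le C\Upsilon_n\langle\xi\rangle^{1+\kappa}\int_0^1\prod_{l\in J}G\big((A_l+vD_l)^\top\xi\big)\,dv,\tag{13}$$

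where $\Upsilon_n=|\bar X-\mu|+\sum_{j\ge0}|D_j|(\rho^j+|D_j|)^\kappa$. By Lemma 5.4,

$$\mathbf 1_{E_n}\Upsilon_n=O_*\big(n^{-1/2}+\ell n^{-(1+\kappa)/2}+\rho^\ell\big)=O_*(n^{-1/2}).$$

One more application of Lemma 5.1 proves (11).

(b) Let $\widetilde f$ be any smooth function, and let $\widetilde\theta$ maximize it on $\Omega$. By (A4),

$$L^{-1}|\widetilde\theta-\theta|^2\le f(\theta)-f(\widetilde\theta)\le(\widetilde f-f)(\widetilde\theta)-(\widetilde f-f)(\theta).$$

The mean value theorem gives

$$|\widetilde\theta-\theta|\le L\sup_{\operatorname{conv}\Omega}|\nabla\widetilde f-\nabla f|.\tag{14}$$

The moment bounds follow from (a). The almost sure statement then follows from the Borel–Cantelli lemma, on taking $r$ large.

(c) Take $\varepsilon_t\sim\mathcal N(0,I)$. If $p\ge1$, take $P_1=I/2$ and all other coefficients zero. If $p=0$, take every $Q_j=I$. Let $\mu$ range over a ball inside $\Omega$. For large $L$ these processes lie in $\mathcal C_k$, and $\theta=\mu$.

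In the first case the sample is a function of the independent Gaussian vectors $X_1$ and $X_t-X_{t-1}/2$, $2\le t\le n$. In the second it is a function of $n+q$ independent $\mathcal N(\mu/(q+1),I)$ vectors. In both cases the Kullback–Leibler divergence between the values $\mu$ and $\mu'$ is at most $Cn|\mu-\mu'|^2$. By Pinsker's inequality, two values at distance $cn^{-1/2}$ give laws at total variation distance at most $1/2$. Le Cam's two-point argument concludes. ∎

**Proof of Theorem 2.2.** By (A4), $\nabla^2f(\theta)$ is negative definite. With probability tending to one, $\nabla f_n(\theta_n)=0$. By (11), $\nabla(f_n-f)$ is $\kappa$-Hölder with constant $C\Delta_n$. Hence

$$\theta_n-\theta=-\nabla^2f(\theta)^{-1}\nabla(f_n-f)(\theta)+o_{\mathbb P}(n^{-1/2}).\tag{15}$$

Since $X_0$ has an exponential moment, $\psi$ is real analytic, and so nonzero almost everywhere. Fix $\xi$ with $\psi(\xi)\ne0$, and put $u_j=A_j^\top\xi$ and $\widehat u_j=\widehat A_j^\top\xi$. Let $M^\circ(u)=n^{-1}\sum_t(e^{\mathrm i\langle u,\varepsilon_t\rangle}-\chi(u))$.

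Burkholder's inequality and Lemma 5.2 give $M(u_j)-M^\circ(u_j)=\widetilde O(n^{-1})$. The Hölder bound in the proof of Lemma 5.3 gives $M(\widehat u_j)-M(u_j)=\widetilde O(n^{-7/12})$ on $E_n$. Using (7) and (8), we get on $E_n$, uniformly in $j\le\ell$,

$$e^{-\mathrm i\langle\widehat u_j,\bar e\rangle}\varphi_n(\widehat u_j)=\chi(u_j)+M^\circ(u_j)+\xi^\top D_j\nabla\chi(u_j)-\mathrm i\langle u_j,\bar\varepsilon\rangle\chi(u_j)+\widetilde O(n^{-7/12}).$$

Since $|\chi(u_j)|\ge|\psi(\xi)|>0$, with probability tending to one the threshold removes none of these factors. Multiply them together. The terms containing $\bar\varepsilon$ cancel the first order contribution of $\bar X$, because $\bar X-\mu-\sum_jA_j\bar\varepsilon=O_*(n^{-1})$. With Lemma 5.4, this gives

$$\widehat\psi(\xi)-\psi(\xi)-\frac1n\sum_{t=1}^n\zeta_t(\xi)=o_{\mathbb P}(n^{-1/2}).\tag{16}$$

The $\zeta_t(\xi)$ are martingale differences, and

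$$\|\zeta_0(\xi)\|_2\le C\sum_j|\psi_j(\xi)|\big(|u_j|^{1/3}+|\xi||\nabla\chi(u_j)|\big).$$

As in (12) and (13), this is locally bounded and $\int|\xi|\,\|\zeta_0(\xi)\|_2\,d\xi<\infty$.

Fix $R>0$. By (12) and (13), $\sqrt n$ times the left side of (16) is bounded in $L^2(\mathbb P)$, uniformly for $|\xi|\le R$. It therefore tends to zero in $L^1(\mathbb P\otimes|\xi|d\xi)$ on that ball. Outside the ball, its $L^1$ norm is at most

$$CR^{-\kappa}+\int_{|\xi|>R}|\xi|\,\|\zeta_0(\xi)\|_2\,d\xi,$$

by (11). Letting $R\to\infty$, we conclude that

$$\sqrt n\,\nabla(f_n-f)(\theta)=-\frac1{\sqrt n}\sum_{t=1}^n\frac1{(2\pi)^d}\int\mathrm i\xi\,e^{-\mathrm i\langle\xi,\theta\rangle}\zeta_t(\xi)\,d\xi+o_{\mathbb P}(1).$$

The summands are stationary, ergodic, square integrable martingale differences with covariance $V$. Their normalized sum converges in law to $\mathcal N(0,V)$ by [5], and (15) finishes the proof. ∎

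**Proof of Theorem 2.3.** *Lower bound.* The bound $cn^{-1/2}$ follows as in Theorem 2.1(c). For the other term, translate so that $0$ is interior to $\Omega$. Take $X_t=\varepsilon_t+\varepsilon_{t-1}$ and $h=n^{-2/(4s+d)}$.

Let $\phi\ne0$ be smooth and supported in the unit ball, with vanishing moments of orders $0,\dots,\lceil s\rceil+1$. Put $\widetilde\phi(y)=(\partial_1\phi)(-y)$. Let $y_1,\dots,y_N$ be the points of $4h\mathbb Z^d\cap[1,2]^d$, so that $N\asymp h^{-d}$. Let $g_0$ be the standard normal density and fix a small $\delta>0$. For $\sigma=\pm1$ and $\omega\in\{\pm1\}^N$, define

$$g_{\sigma,\omega}=g_0+v,\qquad v=\sum_l\omega_lv_l,\qquad v_l(y)=\delta h^s\Big[\phi\Big(\frac{y-y_l}h\Big)+\sigma\widetilde\phi\Big(\frac{y+y_l}h\Big)\Big].$$

For small $h$ this is a bounded centred density with covariance $I$. The functions $v$ and $yv(y)$ are supported in a fixed ball, and their derivatives of order $j$ are $O(h^{s-j})$. Their Fourier transforms, multiplied by $|u|^j$, are thus $O(h^{s-j})$ in $L^2$ and in $L^\infty$. Interpolating between $j=0$ and $j=\lceil s\rceil$ proves (A1).

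The stationary density is $f=f_0+2g_0*v+v*v$, where $f_0=g_0*g_0$. By the vanishing moments, $g_0*v=O(h^{2s})$ in $C^2$. The derivatives of order $j$ of $v*v$ are $O(h^{2s-j})$. As $s>1$, we have $f\to f_0$ in $C^2(\mathbb R^d)$, uniformly in $\sigma$ and $\omega$. Hence (A4) holds for large $L$, and

$$\theta=-\big(\nabla^2f_0(0)+o(1)\big)^{-1}\nabla f(0).$$

For $|x|\le h$, only the pairs of bumps centred at $y_l$ and $-y_l$ contribute to $v*v(x)$. Thus

$$v*v(x)=2\sigma\delta^2Nh^{2s+d}(\phi*\widetilde\phi)(x/h),\qquad\partial_1(\phi*\widetilde\phi)(0)=\int(\partial_1\phi)^2>0 .$$

Since $\nabla^2f_0(0)$ is a negative multiple of $I$, the first coordinate of the mode satisfies

$$\sigma\theta^{(1)}\ge c\delta^2h^{2s-1}\quad\text{for every }\omega .\tag{17}$$

Let $\mathbb Q_\sigma$ be the average over $\omega$ of the laws $g_{\sigma,\omega}^{\otimes(n+1)}$ of $(\varepsilon_0,\dots,\varepsilon_n)$, and let $\mathbb Q_0=g_0^{\otimes(n+1)}$. The $v_l$ have disjoint supports and integral zero, and $\alpha_l=\int v_l^2/g_0\le C\delta^2h^{2s+d}$. With $\omega,\omega'$ independent and uniform,

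$$\int\Big(\frac{d\mathbb Q_\sigma}{d\mathbb Q_0}\Big)^2d\mathbb Q_0=\mathbb E\Big(1+\sum_l\omega_l\omega_l'\alpha_l\Big)^{n+1}\le\prod_l\cosh\big((n+1)\alpha_l\big)\le e^{C\delta^4}.$$

For small $\delta$, the total variation distance between $\mathbb Q_1$ and $\mathbb Q_{-1}$ is therefore at most $1/2$. The sample is a function of these innovations. So, for one value of $\sigma$ and some $\omega$, any estimator has $\sigma\widetilde\theta_n^{(1)}\le0$ with probability at least $1/4$. By (17), its risk is at least $ch^{2s-1}=cn^{-2(\beta-1)/(2\beta+d)}$.

*Upper bound.* Keep the same $h$, so that $n^{-1}h^{-1-d/2}=h^{\beta-1}$. Let $m=\lfloor n/3\rfloor$, and compute $\bar X$ and $B=\widehat A_1$ from the first $m$ observations. Let $\nu_1$ be the empirical law of $\bar X+Be_t$ for $m<t\le2m$, and $\nu_2$ that of $e_t$ for $2m<t\le3m$. Take a smooth compactly supported $K$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $\widetilde\theta_n$ maximize $\widetilde f=K_h*\nu_1*\nu_2$ on $\Omega$.

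As $\Omega$ is bounded, events of probability $O(1/n)$ may be discarded. We may thus work on $E_m$, and discard the event that one of $|\bar X|,|e_t|,|\eta_t|$, $t\le n$, exceeds $\sqrt n$. Let $\bar\nu_i$ be the average of the conditional laws, given $\mathcal F_{t-1}$, of the points that form $\nu_i$. These laws have densities bounded by $C$.

Freedman's inequality [8] states that a real martingale with increments bounded by $b$ and total conditional variance at most $w$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2w+2bx)\}$. Let $F$ be determined before the $i$th block starts, with Lipschitz constant at most $n^C$. Applying the inequality on a grid of polynomial size gives, with conditional probability at least $1-1/n$,

$$\sup_{|x|\le n}|F*(\nu_i-\bar\nu_i)(x)|\le C\log n\Big(\frac{\|F\|_{L^2}}{\sqrt n}+\frac{1+\|F\|_{L^\infty}}n\Big).\tag{18}$$

With $F_2=\nabla K_h*\nu_1$, write

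$$\nabla\widetilde f=F_2*(\nu_2-\bar\nu_2)+\nabla K_h*\bar\nu_2*(\nu_1-\bar\nu_1)+\nabla K_h*\bar\nu_1*\bar\nu_2 .$$

For the first term, Plancherel's identity and (7), applied to the block defining $\nu_1$, give

$$\mathbb E\,\mathbf 1_{E_m}\|F_2\|_{L^2}^2\le C(1+n^{-1}h^{-d-2}).$$

The function $F_2$ vanishes for $|x|>n$. So (18) with $F=|\nabla K_h|$ gives $\|F_2\|_{L^\infty}\le Ch^{-1}(1+n^{-1}h^{-d})\log n$. By (18) again, the expected supremum of the first term over $\operatorname{conv}\Omega$, off the discarded events, is at most $C\rho_n\log^2n$.

The second term is an average of translates, by the $\eta_t$, of $F_1*(\nu_1-\bar\nu_1)$, where $F_1=\nabla K_h*g$. We have $\|F_1\|_{L^2}\le C$ and $\|F_1\|_{L^\infty}\le C/h$. By (18), this term is at most $C\rho_n\log n$ on $\operatorname{conv}\Omega$.

For the third term, the characteristic function of $\bar\nu_1*\bar\nu_2$ is

$$\bar\psi(\xi)=e^{\mathrm i\langle\xi,\bar X\rangle}\chi(B^\top\xi)\chi(\xi)w(\xi),\qquad|w(\xi)-1|\le C|\xi|(S_n/n)^{1/2}.$$

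Differentiate along the segment from $(\mu,A_1)$ to $(\bar X,B)$. Since $2s>2$, Lemma 5.1 with two factors gives $\int|\xi||\bar\psi-\psi|=\widetilde O(n^{-1/2})$ on $E_m$. The Fourier transform of $K$ is bounded and satisfies $|\widehat K(h\xi)-1|\le C|h\xi|^{\beta-1}$. Hence the third term differs uniformly from $\nabla f$ by $\widetilde O(n^{-1/2})+O(h^{\beta-1})$. Inequality (14) concludes. ∎

**Proof of Proposition 2.1.** Fix a unit vector $v$. By the Riemann–Lebesgue lemma, there is $c_0>0$ with $|\widehat K(\pm c_0v)|\le1/2$. Put $R=c_0/h$, and let $g_R$ be the density proportional to $g_0(y)\{1+R^{-s}\cos(R\langle v,y\rangle)\}$, where $g_0$ is the standard normal density. Its characteristic function is

$$\chi_R(u)=\frac{e^{-|u|^2/2}+\frac12R^{-s}\sum_\pm e^{-|u\pm Rv|^2/2}}{1+R^{-s}e^{-R^2/2}}.$$

Thus $g_0$ and $g_R$ satisfy (A1), uniformly in $R\ge1$. Up to an error $O(e^{-cR^2})$ in $L^1$,

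$$\chi_R(u)^k-e^{-k|u|^2/2}=2^{-k}R^{-\beta}\sum_\pm e^{-k|u\pm Rv|^2/2}.$$

The bias of $U_n$ is $(2\pi)^{-d}\int(\widehat K(hu)-1)\chi(u)^k\,du$. By the choice of $c_0$, the biases under $g_0$ and $g_R$ differ by at least $c_Kh^\beta$. One of them is therefore of at least this order.

Any two summands of a U-statistic have nonnegative covariance. Under either law, $f$ is bounded, and bounded below near $0$. Hence

$$\operatorname{Var}U_n\ge\binom nk^{-1}\operatorname{Var}K_h(-X_0)\ge c_Kn^{-k}h^{-d}.$$

The maximal mean squared error is thus at least $c_K(h^{2\beta}+n^{-k}h^{-d})$. Minimizing over $h$ gives the order $n^{-2k\beta/(2\beta+d)}$. ∎
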